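\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Sharp Bound on Relative Entropy under Two Chi-Squared Constraints:
A Short Proof and the Cases of Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For $a,b>0$, Sason recently found the largest values of $D(P\|Q)$ and
$D(Q\|P)$ subject to $\chi^2(P\|Q)\le a$ and $\chi^2(Q\|P)\le b$, and showed
that a single Bernoulli pair attains both. We give a short, self-contained
proof. It rests on one function of the likelihood ratio, which is nonnegative
by the first-derivative test. The expectation of this function expresses the
gap in the bound as a sum of three nonnegative terms. This yields the bound,
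its attainment, and all cases of equality. The same calculation also shows
that the sharp bound strictly improves the earlier bounds of Sason and Verd\'u
and of Nishiyama and Sason.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Why do two symbols suffice to maximize relative entropy when the chi-squared
divergence is bounded in both orders?

The relative entropy $D(P\|Q)$ is the mean cost of compressing or predicting
with a model $Q$ when the data follow $P$. The two chi-squared divergences are
the variances of the two likelihood ratios. Sason~\cite{Sason2026} determined
how large the cost can be when both variances are bounded. This note derives
his result from the sign pattern of a cubic polynomial.

Let $P$ and $Q$ be probability mass functions on a finite or countably
infinite alphabet $\mathcal X$, and put
\[
 A:=\chi^2(P\|Q)=\sum_{x}\frac{(P(x)-Q(x))^2}{Q(x)},\qquad
 B:=\chi^2(Q\|P)=\sum_{x}\frac{(P(x)-Q(x))^2}{P(x)},
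\]
where $0/0=0$ and $c/0=\infty$ for $c>0$. We consider only pairs with
$A,B<\infty$. Such a pair has a common support, on which we define $L:=P/Q$.
Expanding the squares gives
\begin{equation}
\label{eq:moments}
 \mathbb E_P[L]=1+A,\qquad \mathbb E_P[L^{-1}]=1,\qquad
 \mathbb E_P[L^{-2}]=1+B.
\end{equation}
The relative entropy is $D(P\|Q):=\mathbb E_P[\ln L]$, and this expectation
converges absolutely because $|\ln t|\le t+t^{-1}$. We work in nats; for
another base, multiply the relative entropies and their bounds by $\log e$.
The proofs apply unchanged on any measurable space, with
$L=\mathrm dP/\mathrm dQ$ and with statements about $L$ read almost surely.

\paragraph{Related bounds.}
Jensen's inequality and \eqref{eq:moments} give $D(P\|Q)\le\ln(1+A)$. For
$P\ne Q$, Sason and Verd\'u~\cite[Theorem~20]{SasonVerdu2016} refined this to
\begin{equation}
\label{eq:G}
 D(P\|Q)\le G(A,B):=\ln(1+A)-\frac{3A^2}{2\bigl((1+A)^2(1+B)-1\bigr)},
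\end{equation}
using a moment inequality of Simic~\cite{Simic2007}. Nishiyama and
Sason~\cite{NishiyamaSason2020} represented relative entropy as an integral of
chi-squared divergences along the mixtures of $P$ and $Q$, and obtained the
linear bound
\begin{equation}
\label{eq:linear}
 D(P\|Q)\le\tfrac13A+\tfrac16B.
\end{equation}
The sharp bound of~\cite[Propositions~2 and~4]{Sason2026} is given, for
$a,b>0$, by
\begin{equation}
\label{eq:F}
 F(a,b):=\frac12\ln\frac ab+\frac{ab+b-a}{R}\,\ln\frac{S+R}{2\sqrt{ab}},
 \qquad S:=a+b+ab,\quad R:=\sqrt{S^2-4ab}.
\end{equation}
The proof in that paper, the only earlier one known to us, has four steps. It
invokes the integral representation of~\cite{NishiyamaSason2020}, bounds the
integrand by means of a $3\times3$ Gram matrix in a weighted $\ell^2$ space,
evaluates the resulting integral in closed form, and checks that a Bernoulli
pair has the same value.

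It is observed in~\cite{Sason2026} that the question is a generalized moment
problem, although the proof there does not proceed from this observation. The
classical approach to such problems, due to Chebyshev and Markov, is to
dominate the integrand by a combination of the constrained functions that
touches it at the atoms of the extremal law;
see~\cite{KarlinStudden1966,KreinNudelman1977}, and
\cite[Section~6.2]{ReyBellet2026} for a recent use with R\'enyi divergences.
Pointwise domination is also a standard source of $f$-divergence
inequalities~\cite{SasonVerdu2016}. We follow this classical approach, and we
take the parametrization of the Bernoulli pair
from~\cite[Remark~1]{Sason2026}.

\paragraph{Main results.}
Our contribution is a simpler proof that, for $a,b>0$, the maxima of $D(P\|Q)$
and $D(Q\|P)$ under $A\le a$ and $B\le b$ are $F(a,b)$ and $F(b,a)$. Of the
four steps above, only the Bernoulli calculation remains. The other three are
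replaced by taking the expectation of $h(L)$, where
\[
 h'(t)=\frac{(t-s)(t-m)(t-r)}{t^3}.
\]
Here $s<r$ are the likelihood ratios of the Bernoulli pair, and $m\in(s,r)$ is
chosen so that $h(s)=h(r)$. The factored form of $h'$ shows that $h$ is
smallest at $s$ and $r$. The expanded form shows that $\mathbb E_P[h(L)]$ is
an affine function of $D(P\|Q)$, $A$, and $B$. These two facts prove the bound
and identify all of its extremizers.

Section~\ref{sec:main} contains the entire proof.
Section~\ref{sec:properties} derives the comparisons and asymptotic properties
that accompany the bound in~\cite[Proposition~2 and Corollary~1]{Sason2026}.
We do not revisit the separate results of that paper on the infimum, binomial
distributions, further scaling regimes, and source coding.

\section{The largest relative entropy under forward and reverse chi-squared
constraints}
\label{sec:main}

Section~\ref{subsec:statement} describes the extremal pair and states the
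bound, and Section~\ref{subsec:proof} proves it.

\subsection{The upper bound and its extremizers}
\label{subsec:statement}

Fix $a,b>0$. The quadratic $bt^2-St+a$ equals $a$ at $t=0$ and $-ab$ at $t=1$.
Its roots $s:=\frac{S-R}{2b}$ and $r:=\frac{S+R}{2b}$ therefore satisfy
\begin{equation}
\label{eq:roots}
 0<s<1<r,\qquad rs=\frac ab,\qquad (r-1)(1-s)=a.
\end{equation}
The Bernoulli pair with likelihood ratios $r$ and $s$ is
\begin{equation}
\label{eq:pair}
 P^*:=(p,1-p),\qquad Q^*:=(q,1-q),\qquad q:=\frac{1-s}{r-s},\qquad p:=rq.
\end{equation}
Indeed, $q\in(0,1)$ is the unique solution of $rq+s(1-q)=1$, so that
$1-p=s(1-q)$.

\begin{proposition}[Sason's bound, with the cases of equality]
\label{prop:main}
Let $a,b>0$, and suppose that $\chi^2(P\|Q)\le a$ and $\chi^2(Q\|P)\le b$. Then
\begin{equation}
\label{eq:main}
 D(P\|Q)\le F(a,b),\qquad D(Q\|P)\le F(b,a).
\end{equation}
Each of these is an equality if and only if $L$ takes only the values $s$ and
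$r$, and in that case both constraints hold with equality. In particular, on a
binary alphabet the extremizers are exactly $(P^*,Q^*)$ and the pair obtained
from it by swapping the two symbols.
\end{proposition}

\subsection{Proof of the upper bound and of its attainability}
\label{subsec:proof}

The proof uses two lemmata, both of which are direct calculations.

\begin{lemma}
\label{lem:pair}
We have $\chi^2(P^*\|Q^*)=a$, $\chi^2(Q^*\|P^*)=b$, and $D(P^*\|Q^*)=F(a,b)$.
\end{lemma}

\begin{proof}
Since $p-q=(r-1)q=(1-s)(1-q)$ and $p(1-p)=rs\,q(1-q)$, it follows from
\eqref{eq:roots} that
\[
 \chi^2(P^*\|Q^*)=\frac{(p-q)^2}{q(1-q)}=a,\qquad
 \chi^2(Q^*\|P^*)=\frac{(p-q)^2}{p(1-p)}=\frac a{rs}=b.
\]
Moreover,
\[
 D(P^*\|Q^*)=p\ln r+(1-p)\ln s=\tfrac12\ln(rs)+(2p-1)\ln\frac r{\sqrt{rs}}.
\]
This is \eqref{eq:F}, because $2p-1=\frac{r+s-2rs}{r-s}=\frac{S-2a}{R}$ and
$\frac r{\sqrt{rs}}=\frac{S+R}{2\sqrt{ab}}$.
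\end{proof}

\begin{lemma}
\label{lem:identity}
Let $\alpha,\beta,\gamma>0$, and let $h$ satisfy
$h'(t)=(t-\alpha)(t-\beta)(t-\gamma)/t^3$ for $t>0$. If $A,B<\infty$, then
\begin{equation}
\label{eq:identity}
 (\alpha+\beta+\gamma)\,D(P\|Q)
 =A+\tfrac12\alpha\beta\gamma\,B+h(1)-\mathbb E_P[h(L)].
\end{equation}
\end{lemma}

\begin{proof}
Expanding $h'$ and integrating from $1$ to $t$ gives
\begin{equation}
\label{eq:expanded}
 h(t)-h(1)=(t-1)-(\alpha+\beta+\gamma)\ln t
 -(\alpha\beta+\beta\gamma+\gamma\alpha)(t^{-1}-1)
 +\tfrac12\alpha\beta\gamma\,(t^{-2}-1).
\end{equation}
Put $t=L$, take expectations under $P$, and use \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let
\[
 h(t):=\int_s^t\frac{(u-s)(u-m)(u-r)}{u^3}\,\mathrm du,\qquad t>0.
\]
The value $h(r)$ is affine in $m$, negative for $m=s$, and positive for $m=r$.
Choose $m\in(s,r)$ so that $h(r)=0$. On the intervals $(0,s)$, $(s,m)$,
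$(m,r)$, $(r,\infty)$, the signs of $h'$ are $-,+,-,+$. Since $h(s)=h(r)=0$,
we conclude that $h$ is positive at every other point.

Apply Lemma~\ref{lem:identity} to $(P^*,Q^*)$, for which $h(L)=0$, and to
$(P,Q)$. Subtracting and using Lemma~\ref{lem:pair}, we obtain
\begin{equation}
\label{eq:gap}
 (s+m+r)\bigl[F(a,b)-D(P\|Q)\bigr]
 =(a-A)+\tfrac12\,smr\,(b-B)+\mathbb E_P[h(L)].
\end{equation}
All three terms on the right are nonnegative, which proves the first bound in
\eqref{eq:main}.

Equality forces $\mathbb E_P[h(L)]=0$, and hence $L\in\{s,r\}$. Conversely, if
$L\in\{s,r\}$, then $\mathbb E_Q[L]=1$ gives $Q(L=r)=q$, so $(P,Q)$ has the
same divergences as $(P^*,Q^*)$. Finally, interchanging $P$ with $Q$ and $a$
with $b$ replaces $L$ and the roots of $bt^2-St+a$ by their reciprocals. This
gives the second bound, with the same condition for equality.
\end{proof}

\begin{remark}[Relation to the classical method]
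By \eqref{eq:expanded}, the function $t^2\ln t+t^2h(t)/(s+m+r)$ is a cubic
polynomial. It is the Hermite interpolant of $t^2\ln t$ with double nodes at
$s$ and $r$. Thus the bound can be viewed as a two-node Gauss quadrature
estimate for the distribution of $L$ under the measure $Q^2/P$. The textbook
derivation of such an estimate constructs the interpolant and applies the
remainder formula involving the fourth derivative. To allow $A<a$ or $B<b$, one
must then also find the signs of two coefficients. Starting from the factored
derivative avoids these steps: a first derivative suffices, and the
coefficients $1$ and $\frac12smr$ in \eqref{eq:gap} are visibly positive.
\end{remark}

\section{Comparison with earlier bounds, limits, and local tightness}
\label{sec:properties}

How does $F$ compare with the bounds \eqref{eq:G} and \eqref{eq:linear}? Both
arise from Lemma~\ref{lem:identity} when the cubic has a repeated root. This
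leads to short proofs of the remaining assertions
of~\cite[Proposition~2]{Sason2026}, which we collect here, with an explicit
error term added in the last one.

\begin{proposition}
\label{prop:properties}
The functions $F$ and $G$ in \eqref{eq:F} and \eqref{eq:G} have the following
properties.
\begin{enumerate}
\item For all $A,B>0$,
\[
 F(A,B)<\tfrac13A+\tfrac16B,\qquad F(A,B)<G(A,B)<\ln(1+A).
\]
\item For fixed $A>0$, we have
$\sup_{B>0}F(A,B)=\lim_{B\to\infty}F(A,B)=\ln(1+A)$.
\item Fix $A>0$, and let $g(A):=\ln(1+A)-\frac{3A}{2(A+2)}$. Then $g(A)>0$
and, as $B\to0^+$,
\begin{align}
\label{eq:F-small}
 F(A,B)&=B\ln\frac A{eB}+O\Bigl(B^2\ln\frac1B\Bigr),\\
\label{eq:G-small}
 G(A,B)&=g(A)+\frac{3(A+1)^2}{2(A+2)^2}\,B+O(B^2).
\end{align}
Hence $F(A,B)\to0$, $G(A,B)\to g(A)$, and
$G(A,B)/F(A,B)\sim g(A)/(B\ln\frac1B)\to\infty$. If we then let $A\to\infty$,
the iterated limits of $F$ and $G$ are $0$ and $+\infty$, respectively.
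\item Suppose that $P\ne Q$, $P\ll Q$, and $|P/Q-1|\le\eta<1$ on the support
of $Q$. Then $A=\chi^2(P\|Q)$ and $B=\chi^2(Q\|P)$ are finite, and
\begin{equation}
\label{eq:local}
 1-\frac{\eta^2}{(1-\eta)^2}\le\frac{D(P\|Q)}{\frac13A+\frac16B}
 \le\frac{D(P\|Q)}{F(A,B)}\le1.
\end{equation}
In particular, both ratios tend to $1$ along any sequence of such pairs whose
likelihood ratios tend uniformly to $1$.
\end{enumerate}
\end{proposition}

Before proving this, we recover~\cite[Corollary~1]{Sason2026}.

\begin{corollary}
\label{cor:convergence}
If $\chi^2(P_n\|Q_n)\le a$ for some finite $a>0$ and all large $n$, and
$\chi^2(Q_n\|P_n)\to0$, then $D(P_n\|Q_n)\to0$ and $D(Q_n\|P_n)\to0$.
\end{corollary}

\begin{proof}
Write $B_n:=\chi^2(Q_n\|P_n)$. If $B_n=0$, then $P_n=Q_n$. For all other large
$n$, Proposition~\ref{prop:main} and Jensen's inequality give
$D(P_n\|Q_n)\le F(a,B_n)$ and $D(Q_n\|P_n)\le\ln(1+B_n)$. Both bounds tend to
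zero, the first by \eqref{eq:F-small}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:properties}]
In Items 1--3 we use the pair \eqref{eq:pair} with $(a,b)=(A,B)$. Its
likelihood ratio is nonconstant, and its relative entropy is
\begin{equation}
\label{eq:F-binary}
 F(A,B)=p\ln r+(1-p)\ln s.
\end{equation}

\medskip\noindent
\emph{Item 1.}
In Lemma~\ref{lem:identity}, take $\alpha=\beta$ and normalize $h(\gamma)=0$.
Then $h$ strictly decreases on $(0,\gamma]$ and strictly increases on
$[\gamma,\infty)$, so $\mathbb E_{P^*}[h(L)]>0$. (A squared factor plays a
similar role in~\cite{Simic2007}.) For $\alpha=\beta=\gamma=1$, identity
\eqref{eq:identity} gives $3F(A,B)<A+\frac12B$.

For the comparison with $G$, put
\[
 \gamma:=1+A,\qquad M:=\gamma^2(1+B)-1,\qquad k:=\frac{3A}M,\qquad
 \alpha=\beta:=k\gamma.
\]
Setting $t=\gamma$ in \eqref{eq:expanded} gives
\[
 h(1)=\gamma(1+2k)\ln\gamma-A-\gamma k(k+2)A+\tfrac12\gamma k^2(\gamma^2-1).
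\]
Substituting this into \eqref{eq:identity} and using $kM=3A$, we get
\[
 \gamma(1+2k)\bigl[F(A,B)-\ln\gamma\bigr]
 <\gamma k\bigl[\tfrac12kM-(k+2)A\bigr]=-\tfrac12\gamma(1+2k)\,kA.
\]
Thus $F(A,B)<\ln\gamma-\frac12kA=G(A,B)<\ln(1+A)$.

\medskip\noindent
\emph{Item 2.}
As $B\to\infty$, \eqref{eq:roots} gives $s<A/B\to0$ and
$r=1+\frac A{1-s}\to1+A$. Since $0<1-p<s$, the right-hand side of
\eqref{eq:F-binary} tends to $\ln(1+A)$. By Item~1, this limit is the
supremum.

\medskip\noindent
\emph{Item 3.}
Let $B\to0^+$. By \eqref{eq:roots}, $r>A/B$, so $1-s=\frac A{r-1}=O(B)$. It
follows in turn that
\[
 r=\frac A{Bs}=\frac AB\bigl(1+O(B)\bigr),\qquad 1-s=B+O(B^2),\qquad
 p=\frac{1-s}{1-s/r}=B+O(B^2).
\]
Substitution into \eqref{eq:F-binary} proves \eqref{eq:F-small}. Equation
\eqref{eq:G-small} is the Taylor expansion of \eqref{eq:G} at $B=0$. The other
claims follow because $g(0)=0$, $g'(A)=\frac{A^2+A+1}{(1+A)(A+2)^2}>0$, and
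$g(A)>\ln(1+A)-\frac32$.

\medskip\noindent
\emph{Item 4.}
The supports coincide and $1-\eta\le L\le1+\eta$, so $A,B<\infty$. Take
$\alpha=\beta=\gamma=1$ and $h(1)=0$ in Lemma~\ref{lem:identity}. For $u$
between $1$ and $t$, the quantity $|1-u^{-1}|$ is largest at $u=t$, and so
\[
 h(t)=\int_1^t(1-u^{-1})^3\,\mathrm du\le\frac{(t-1)^4}{t^3}.
\]
Consequently,
\[
 A+\tfrac12B-3D(P\|Q)=\mathbb E_P[h(L)]
 \le\mathbb E_Q\Bigl[\frac{(L-1)^4}{L^2}\Bigr]
 \le\frac{\eta^2}{(1-\eta)^2}\,A.
\]
Dividing by $A+\frac12B$ gives the first inequality in \eqref{eq:local}. The
other two follow from Item~1 and Proposition~\ref{prop:main}.
\end{proof}

\end{document}
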